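# Fast Monotone Propagators for Arbitrary Constraints Must Be Large

Claude

*Autonomous unpublished manuscript*

## Abstract

Gent, Jefferson, Linton, Miguel and Nightingale showed that every constraint on $n$ variables of domain size $d$ has a stateless propagator that establishes Generalised Arc Consistency in time $O(nd)$. Their propagator is a tree with $O(2^{nd})$ nodes. We ask whether a more flexible program, given far more time, can be much smaller.

We answer this for *monotone* propagators. These are programs whose only memory is the program counter, and in which every path justifies its prunings by the absent values it has seen. They may share code, loop, and test a literal many times. Our bounds also hold for sets of Horn rules with auxiliary atoms, when time is measured by the size of a derivation tree.

For every $\varepsilon>0$ and all sufficiently large $d$, there is a constraint with at most $2^n$ allowed tuples for which every monotone propagator needs either size $2^{(1-\varepsilon)nd}$ or time $2^{\Omega(n)}/\mathrm{poly}(nd)$. So the exponent in the size of propagator trees is optimal among polynomial-time monotone propagators, even for tables of polynomial size. For large $R$ and $d\ge R^{100}$, the best worst-case time of a monotone propagator of size $2^{nd/R}$ is $R^{\Theta(n)}$, up to factors polynomial in $nd$. The hard constraints are random tables, and no complexity assumption is used.

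## 1. Introduction

There are two simple ways to propagate a constraint given as a table of allowed tuples. The first is to search the table at every call, which needs little space and may take time proportional to the table. The second is to work out every answer in advance. Gent et al. [1] developed the second into *propagator trees*, which establish Generalised Arc Consistency (GAC) in time $O(nd)$ for any constraint.

Size is what limits their method. A propagator tree has $O(2^{nd})$ nodes, whereas the constraint can be written down in $d^n$ bits. Gent et al. reduce the size when the constraint has symmetry. They also prove an exponential lower bound for the parity constraint, but that bound disappears once equal subtrees are merged. This leaves open whether the size is a defect of trees or the price of speed.

### Monotone Propagators

A propagator tree prunes a value because certain other values have been found absent. Finding a value present affects only which test comes next. We keep this property and drop the other restrictions on the shape of the program. Section 3 defines these *monotone programs*, and a nondeterministic model, *rule sets*, that simulates them.

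Both trees and table search are monotone. The model does not cover every algorithm, and Section 3.4 says what it leaves out.

### Size against Time

Theorem 2 is the main result. For each $\varepsilon\in(0,1)$ there is a $\gamma>1$ such that, for all sufficiently large $d$, some table with at most $2^n$ tuples forces every rule set to have

$$\text{size}>2^{(1-\varepsilon)nd}\qquad\text{or}\qquad\text{time}>\gamma^n/(nd)^2 .$$

Thus saving any fixed fraction of the exponent costs time exponential in the arity. Theorem 3 treats much smaller sizes. It shows that splitting the domains and building one tree for each piece is optimal in this model, up to a polynomial in the running time.

Taking $n=\Theta(\log d)$ gives a consequence for branching programs (Corollary 1). For every $C$ and $\varepsilon>0$, some monotone function of $m$ bits has a monotone branching program of polynomial size, yet needs size $2^{(1-\varepsilon)m}$ if accepting paths are limited to length $m^C$. Every monotone function has such a program of length $m$ and size $O(2^m)$, so this gap is nearly as large as possible. We know of no earlier trade-off of this strength.

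The proof has two parts. Section 4 shows that the average of any large set of search states is close to a function from a class that does not depend on the table. Section 5 shows that this class cannot distinguish a random table from the set of all tuples. In a small, fast propagator, most rule applications are shared by many states. We deduce that it must reject an allowed tuple. Section 6 derives the bounds.

## 2. Theoretical Background

**Definition 1.** A *constraint* of arity $n$ and domain size $d$ is a set of *allowed* tuples in $[d]^n$. A *literal* is a pair $(i,a)\in[n]\times[d]$, and a tuple $u$ *contains* the literals $(i,u_i)$. A *state* is a list $X=(X_1,\dots,X_n)$ of non-empty subsets of $[d]$. The literal $(i,a)$ is *present* if $a\in X_i$ and *absent* otherwise. The state *fails* if $X_1\times\dots\times X_n$ has no allowed tuple.

States are the subdomain lists of [1]. A GAC propagator prunes the present literals that are in no allowed tuple of the state. Our lower bounds require only that it empties some domain on every failing state.

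Logarithms are to base 2 unless written $\ln$, and $H$ is the binary entropy function. Expectations, inner products and norms of functions on a finite set use the uniform probability measure. We write $h^-=\max(-h,0)$.

We use two standard results on sampling. Let $\tau_1,\dots,\tau_t$ be independent uniform elements of a finite set, and let $s_1,\dots,s_t$ be independent uniform signs. Write $\widehat{\mathbb E}h=\frac1t\sum_j h(\tau_j)$.

**Fact 1** (symmetrisation and contraction [2, Theorem 4.12], [3, Lemma 11.4]). Let $\mathcal C$ be a bounded set of functions, and let $\psi$ be 1-Lipschitz with $\psi(0)=0$. Then

$$\mathbb E\sup_{h\in\mathcal C}\bigl|\widehat{\mathbb E}\psi(h)-\mathbb E\psi(h)\bigr|\le 4\,\mathbb E\sup_{h\in\mathcal C}\Bigl|\frac1t\sum_j s_jh(\tau_j)\Bigr|.$$

**Fact 2** (Bernstein's maximal inequality [3, Chapter 2]). Let $\Phi$ be a finite set of functions with $\|\varphi\|_2\le M$ and $\|\varphi\|_\infty\le L$, and let $J\ge\ln(2|\Phi|)$. Then

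$$\mathbb E\max_{\varphi\in\Phi}\Bigl|\frac1t\sum_j s_j\varphi(\tau_j)\Bigr|\le M\sqrt{\frac{2J}t}+\frac{LJ}{3t}.$$

## 3. Monotone Propagators

### 3.1. Propagator Programs

**Definition 2.** A *propagator program* is a directed graph with a start node. Each node carries a list of literals to prune. It then stops, follows a single outgoing edge, or tests a literal of the input state and follows its *present* or *absent* edge. The *size* is the number of nodes plus the total length of the lists. The *time* is the greatest number of nodes visited in a run.

**Definition 3.** A program is *monotone* if the following holds for every walk from the start to a node $w$. Each allowed tuple containing a literal pruned at $w$ also contains a literal whose absent edge is on the walk.

Every correct program meets this condition on the walks that some state follows. Definition 3 also imposes it on walks where two tests of one literal disagree. Equivalently, the program remains sound if a test may report an absent literal as present.

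**Example 1.** The trees of [1] are monotone. The prunings at a node are computed from the literals that have not been found absent on the way to it.

**Example 2.** For each literal in turn, examine the allowed tuples that contain it, and prune the literal if each of them has an absent literal. For a table of $t$ tuples, this is a monotone program with size and time $O(n^2t+nd)$.

### 3.2. A Simple Trade-off

Splitting the domains, as in the Four Russians method [4], exchanges size for time.

**Lemma 1.** For every constraint and integer $1\le R\le d$, there is a monotone program that establishes GAC with size $O(nd\,R^n2^{n\lceil d/R\rceil})$ and time $O(n^2d^2R^n)$.

*Proof.* Split each domain into $R$ parts of size at most $\lceil d/R\rceil$. This divides $[d]^n$ into $R^n$ cells. For each literal $\ell$, visit the cells in order, using a complete binary tree to test the literals of each cell. If the present literals of a cell include an allowed tuple containing $\ell$, go on to the next literal. If no cell does, prune $\ell$.

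A walk that reaches this pruning has found an absent literal in every allowed tuple containing $\ell$. So the program is monotone. ∎

### 3.3. Rule Sets

**Definition 4.** A *rule set* uses two kinds of atoms: literals and auxiliary atoms. One auxiliary atom is called $\mathit{fail}$. A *rule* $a\leftarrow B$ has an auxiliary atom $a$ as its head and a list $B$ of at most two atoms as its body.

On a given state, each absent literal is derivable, and the head of a rule is derivable when all atoms in its body are. A *refutation* is a derivation tree for $\mathit{fail}$. Its *length* is the number of rule applications in the tree, counting repeats.

The rule set is *sound* if only failing states have refutations. Its *size* is the number of rules. It has *time* at most $T$ if every failing state has a refutation of length at most $T$.

Nothing is charged for finding the refutation. A rule with two auxiliary atoms in its body describes two recursive calls, so rule sets also model a backtracking search through a stored index.

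**Lemma 2.** Suppose a monotone program of size $S$ and time $T$ empties a domain on every failing state. Then there is a sound rule set of size at most $2S+3nd+1$ and time at most $4dT$.

*Proof.* Introduce an atom $\mathit{reach}(w)$ for each node, with an empty-bodied rule for the start node. An absent edge for $\ell$ from $w$ to $w'$ gives the rule $\mathit{reach}(w')\leftarrow\mathit{reach}(w),\ell$. Every other edge gives $\mathit{reach}(w')\leftarrow\mathit{reach}(w)$.

Add $\mathit{gone}(\ell)\leftarrow\ell$ for every literal, and $\mathit{gone}(\ell)\leftarrow\mathit{reach}(w)$ whenever $w$ prunes $\ell$. For each variable $i$, a chain of $d+1$ rules derives $\mathit{fail}$ from $\mathit{gone}(i,1),\dots,\mathit{gone}(i,d)$. A failing state then has a refutation of length at most $d(T+2)+1$.

Suppose a state has an allowed tuple $\tau$. A derivation of $\mathit{reach}(w)$ gives a walk that uses no absent edge for a literal of $\tau$. By monotonicity, $w$ prunes no literal of $\tau$. So $\mathit{gone}(\ell)$ is not derivable for any $\ell$ in $\tau$, and neither is $\mathit{fail}$. ∎

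### 3.4. Comparing Monotone Propagators to Other Propagators

Local variables can be absorbed into the nodes, at a factor of $2^s$ in size for $s$ bits. Our bounds apply whenever the resulting program is monotone. In the same way, a symmetry-reduced tree of [1] with group $G$ becomes a monotone program at a factor of $|G|$.

The bounds say nothing about a propagator with enough working memory to copy the whole state. They also charge for a derived fact each time it is used. They therefore do not bound the time of unit propagation, or of algorithms such as MDDC [5] that remember many intermediate results.

## 4. Smoothing Sets of States

### 4.1. States as Densities

Throughout Sections 4 and 5, fix an integer $b\ge2$ and a number $0<\sigma\le\frac12$. Put

$$\eta=\frac{(12b)^{-1/\sigma}}{3\sqrt b},\qquad \Lambda=(12b)^{4/\sigma}.$$

We assume that $d\ge\Lambda$ and that $b$ divides $d$.

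**Definition 5.** A state is *balanced* if $|X_i|=d/b$ for all $i$. We identify it with the vector $x=(x_1,\dots,x_n)$, where $x_i:[d]\to\mathbb R$ equals $b$ on $X_i$ and $0$ elsewhere. Its *density* is the function $D_x(u)=\prod_i x_i(u_i)$ on $[d]^n$.

We have $D_x\ge0$ and $\mathbb ED_x=1$. For vectors we use the inner product $\langle x,y\rangle=\frac1n\sum_i\langle x_i,y_i\rangle$, so a balanced state has $\|x\|^2=b$.

If $q$ is a convex combination of balanced states, then

$$q_i\ge0,\qquad \|q_i\|_1=1,\qquad 1\le\|q_i\|_2^2\le b.$$

It follows that $\|x_i-q_i\|_2^2\le2b$ for every balanced $x$.

The mean of many different states is shorter than a single state. We fix numbers $\beta\ge0$ and $v\ge1$ that express this:

> **(A)** Every set of at least $2^{\beta nd}$ balanced states has a mean of squared norm at most $v$.

Suitable values are found in Section 6. Finally, put

$$K=2^{\beta nd+\Lambda n},\qquad M=\bigl(2^{H(\sigma)}(4b)^{\sigma/2}\sqrt v\bigr)^n,\qquad \theta=Mb^{-n/2}.$$

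Note that $\theta\ge b^{-n/2}$. When $v<b$ and $\sigma$ is small enough, $\theta$ is exponentially small in $n$.

### 4.2. Finding a Flat Subset

We first find a subset of states that is concentrated in every direction.

**Lemma 3.** Every set $Y$ of at least $K$ balanced states has a non-empty subset $Z$, and a point $q$ that is the average of $d$ members of $Z$ (with repetition), such that:

1. $\|q\|\le2^{\sigma/2}\sqrt v$;
2. for every unit vector $w$, the fraction of $x\in Z$ with $\langle x-q,w\rangle>2\eta$ is at most $(20b^2)^{-n}$.

*Proof.* Let $\lambda=n\ln(20b^2)$, and let $\rho(Z)$ be the radius of the smallest ball containing $Z$. Choose a non-empty $Z\subseteq Y$ that maximises

$$\ln|Z|-\lambda\rho(Z)^2/\eta^2 .$$

Since $\rho(Y)^2\le b$, we have $|Z|\ge e^{-\lambda b/\eta^2}|Y|$. Also

$$(b/\eta^2)\log(20b^2)\le36b^3(12b)^{2/\sigma}\le\Lambda-1 .$$

Hence $|Z|\ge2\cdot2^{\beta nd}$.

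Let $q_0$ be the centre of the smallest ball containing $Z$. It lies in the convex hull of $Z$. If $w$ is a unit vector and $x\in Z$ has $\langle x-q_0,w\rangle>\eta$, then

$$\|x-q_0-\eta w\|^2<\rho(Z)^2-\eta^2 .$$

By the choice of $Z$, these $x$ form a fraction at most $e^{-\lambda}$ of $Z$.

Apply this with $w=-q_0/\|q_0\|$. At least half of the members of $Z$ satisfy $\langle x,q_0/\|q_0\|\rangle\ge\|q_0\|-\eta$. Assumption (A) applies to these members, and so $\|q_0\|\le\sqrt v+\eta$.

Now draw $d$ members of $Z$ independently from a distribution with mean $q_0$. Their average has expected squared distance at most $b/d\le\eta^2$ from $q_0$. So some such average $q$ is within $\eta$ of $q_0$, which gives the second property. The first follows because $v\ge1$ and $2\eta\le\sigma/4\le2^{\sigma/2}-1$. ∎

### 4.3. A Class of Smooth Functions

Writing $x_i=q_i+(x_i-q_i)$ expands $D_x$ into $2^n$ terms. We keep those with few factors of the second kind.

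**Definition 6.** Let $x$ be a balanced state, and let $q$ be an average of $d$ balanced states with $\|q\|\le2^{\sigma/2}\sqrt v$. Define

$$g_{q,x}(u)=\sum_{\substack{I\subseteq[n]\\|I|\le\sigma n}}\ \prod_{i\in I}(x_i-q_i)(u_i)\prod_{i\notin I}q_i(u_i).$$

Let $\varphi_{q,x}$ equal $g_{q,x}$ where $|g_{q,x}|\le\theta b^n$, and zero elsewhere. Let $\Phi$ be the set of all these functions $\varphi_{q,x}$, and let $\mathcal C$ be the convex hull of $\Phi\cup-\Phi$.

The class $\mathcal C$ does not depend on any constraint. Each entry of $q$ has at most $d+1$ possible values, so $|\Phi|\le(2d+2)^{nd}$ and

$$\ln(2|\Phi|)\le J:=2nd\ln d. \tag{1}$$

There are at most $2^{H(\sigma)n}$ terms in $g_{q,x}$. Each has 2-norm at most $(2b)^{\sigma n/2}\prod_i\|q_i\|_2$. The inequality of arithmetic and geometric means gives $\prod_i\|q_i\|_2\le\|q\|^n$. Therefore

$$\|\varphi_{q,x}\|_2\le\|g_{q,x}\|_2\le M,\qquad \|g_{q,x}-\varphi_{q,x}\|_1\le\frac{M^2}{\theta b^n}=\theta. \tag{2}$$

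**Lemma 4.** For every set $Y$ of balanced states there is a function $h\in|Y|\cdot\mathcal C$ with

$$\Bigl\|\sum_{x\in Y}D_x-h\Bigr\|_1\le2\theta|Y|+K .$$

If a literal is absent from every member of $Y$, then $h$ vanishes on every tuple containing that literal.

*Proof.* First take $Z$ and $q$ as in Lemma 3. Let $x,x'$ be independent uniform members of $Z$, and put $a_i=\langle x_i-q_i,\,x'_i-q_i\rangle$. Then $|a_i|\le2b$.

Put $\eta'=3\eta\sqrt b=(12b)^{-1/\sigma}$. For fixed $x'$ and fixed signs, the vector with components $\pm(x'_i-q_i)$ has norm at most $\sqrt{2b}$. Lemma 3 and a union bound over the signs give

$$\Pr\Bigl[\sum_i|a_i|>\eta'n\Bigr]\le2^n(20b^2)^{-n}.$$

Outside this event,

$$\sum_{|I|>\sigma n}\prod_{i\in I}|a_i|\le(\eta')^{\sigma n}\prod_i\Bigl(1+\frac{|a_i|}{\eta'}\Bigr)\le\Bigl(\frac e{12b}\Bigr)^n\le(4b)^{-n}.$$

The same sum is always at most $(1+2b)^n$. Since $2(1+2b)\le5b$, the event contributes at most $(4b)^{-n}$ to its expectation. Hence

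$$\sum_{|I|>\sigma n}\mathbb E\prod_{i\in I}|a_i|\le(2b)^{-n}. \tag{3}$$

Let $F_I(u)=\mathbb E_x\prod_{i\in I}(x_i-q_i)(u_i)$. Then $\|F_I\|_2^2=\mathbb E\prod_{i\in I}a_i$, and

$$\mathbb E_x(D_x-g_{q,x})=\sum_{|I|>\sigma n}F_I\prod_{i\notin I}q_i .$$

The factors in each term depend on different coordinates, and $\|q_i\|_1=1$. So the term has 1-norm $\|F_I\|_1\le\|F_I\|_2$. By Cauchy–Schwarz and (3),

$$\|\mathbb E_x(D_x-g_{q,x})\|_1\le2^{n/2}(2b)^{-n/2}\le\theta .$$

Together with (2), this gives $\bigl\|\sum_{x\in Z}(D_x-\varphi_{q,x})\bigr\|_1\le2\theta|Z|$.

Now remove such subsets $Z$ from $Y$ until fewer than $K$ states remain. Let $h$ be the sum of the functions $\varphi_{q,x}$ over all removed states. As $\mathcal C$ is convex and contains zero, $h\in|Y|\cdot\mathcal C$. Each remaining state adds at most 1 to the error.

If $(i,a)$ is absent throughout $Y$, then $x_i(a)=q_i(a)=0$ for every pair used. Every term of $g_{q,x}(u)$ then vanishes when $u_i=a$. ∎

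## 5. Refuting States of a Random Table

### 5.1. Choosing the Table

**Lemma 5.** There is a list of $t=b^n$ tuples with the following properties.

1. At least one eighth of the balanced states fail for the constraint that allows exactly these tuples.
2. For every $h\in\mathcal C$, and for $f$ equal to $h$, $|h|$ or $h^-$, we have $|\widehat{\mathbb E}f-\mathbb Ef|\le\Delta:=128\,\theta J$.

*Proof.* Choose the tuples independently and uniformly. A balanced state fails with probability $(1-1/t)^t\ge1/4$. By Markov's inequality applied to the non-failing states, the first property is false with probability at most $6/7$.

A linear functional has the same maximum absolute value on $\mathcal C$ as on $\Phi$. Fact 2, with (1) and (2), therefore gives

$$\mathbb E\sup_{h\in\mathcal C}\Bigl|\frac1t\sum_js_jh(\tau_j)\Bigr|\le\theta\sqrt{2J}+\theta J/3\le2\theta J .$$

By Fact 1, the largest deviations for $h$ and for $|h|$ each have expectation at most $8\theta J$. Their sum exceeds $\Delta$ with probability at most $1/8$. The case of $h^-=(|h|-h)/2$ follows from these two. Since $6/7+1/8<1$, some list has both properties. ∎

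### 5.2. Counting Short Refutations

**Theorem 1.** Under the assumptions of Section 4.1, take the constraint of Lemma 5, and let $T\le1/(\theta(nd)^2)$ be a positive integer. In any sound rule set of size $S$, at most $24\,STK$ balanced states have a refutation of length at most $T$.

*Proof.* Let $\mathcal F$ be the set of these states, and suppose it is non-empty. Choose one such refutation for each $x\in\mathcal F$, and let $k_r(x)$ be the number of times it uses rule $r$.

*Averaging the refutations.* Define

$$f_0=\frac1{|\mathcal F|}\sum_{x\in\mathcal F}D_x,\qquad f_r=\frac1{|\mathcal F|}\sum_{x\in\mathcal F}k_r(x)D_x,\qquad w_r=\mathbb Ef_r .$$

Then $\mathbb Ef_0=1$ and $\sum_rw_r\le T$.

For an atom $a$, let $\mu_{a,r}$ be its number of occurrences in the body of $r$, minus one if it is the head. In a derivation tree, each occurrence of an auxiliary atom is the head of one application. It is also either the root or in the body of one application. So every auxiliary atom satisfies

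$$\sum_r\mu_{a,r}f_r+[a=\mathit{fail}]\,f_0=0. \tag{4}$$

*Smoothing.* The function $k_r$ is the sum of the indicators of the $T$ sets $\{x\in\mathcal F:k_r(x)\ge j\}$. Apply Lemma 4 to each of these sets and to $\mathcal F$, and divide by $|\mathcal F|$. This gives $h_0\in\mathcal C$ and $h_r\in w_r\mathcal C$ with total error

$$\delta:=\|f_0-h_0\|_1+\sum_r\|f_r-h_r\|_1\le4\theta T+\frac{2STK}{|\mathcal F|}. \tag{5}$$

A literal in the body of $r$ is absent from every state that uses $r$. So $h_r$ vanishes on all tuples containing that literal.

For each auxiliary atom put

$$e_a=\sum_r\mu_{a,r}h_r+[a=\mathit{fail}]\,h_0 .$$

Each rule has $\sum_a|\mu_{a,r}|\le3$. From (4) and $f_r\ge0$ we obtain

$$\sum_a\mathbb E|e_a|\le3\delta,\qquad \sum_r\mathbb Eh_r^-\le\delta,\qquad \mathbb Eh_0\ge1-\delta. \tag{6}$$

Also $e_a\in W_a\mathcal C$ for numbers $W_a\ge0$ with $\sum_aW_a\le3T+1$.

*Using soundness.* Fix an allowed tuple $\tau$, and consider the state whose only tuple is $\tau$. Put $y_a=1$ if the atom $a$ is not derivable on this state, and $y_a=0$ otherwise. Soundness gives $y_{\mathit{fail}}=1$. A literal has $y_\ell=1$ exactly when $\tau$ contains it.

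If the head of a rule is not derivable, then some atom in its body is not derivable. Hence $z_r=\sum_a\mu_{a,r}y_a$, summed over all atoms, lies in $\{0,1,2\}$.

The literals contribute nothing to $\sum_rz_rh_r(\tau)$, because $h_r(\tau)=0$ whenever the body of $r$ has a literal of $\tau$. Therefore

$$\sum_rz_rh_r(\tau)=\sum_{a\text{ auxiliary}}y_ae_a(\tau)-h_0(\tau).$$

It follows that every allowed tuple satisfies

$$h_0(\tau)\le\sum_a|e_a(\tau)|+2\sum_rh_r^-(\tau). \tag{7}$$

*Comparing the table with all tuples.* Average (7) over the list of Lemma 5. By that lemma, replacing each average by the expectation over $[d]^n$ costs at most $\Delta$ times the scale of the function. Those scales are $1$ for $h_0$, $W_a$ for $e_a$, and $w_r$ for $h_r$. Using (6),

$$1-\delta-\Delta\le3\delta+(3T+1)\Delta+2\delta+2T\Delta .$$

So $1\le6\delta+7T\Delta$. Substituting (5) and the value of $\Delta$ gives

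$$1\le920\,\theta JT+\frac{12\,STK}{|\mathcal F|}.$$

The first term is at most $1840(\ln d)/d$, which is below $1/2$ because $d\ge\Lambda\ge24^8$. Hence $|\mathcal F|\le24\,STK$. ∎

The sampling errors are weighted by how often each rule is used, so their total depends on $T$ and not on $S$. This is why the argument applies to rule sets exponentially larger than the table.

## 6. Bounds on Propagator Size

There are at least $(2^{dH(1/b)}/(d+1))^n$ balanced states, and at least one eighth of them fail. In Theorem 1 we have $T\le b^{n/2}$. So a sound rule set with time at most $1/(\theta(nd)^2)$ has

$$\log S\ge nd\bigl(H(1/b)-\beta\bigr)-n\bigl(2\Lambda+\log(d+1)\bigr). \tag{8}$$

If $b$ does not divide $d$, we build the table on the first $d'=b\lfloor d/b\rfloor$ values and treat the others as always absent. Erasing their literals from rule bodies increases neither size nor time. Thus (8) holds with $d'$ in place of $d$.

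It remains to verify assumption (A).

**Lemma 6.** Assumption (A) holds in each of these cases:

1. $b=2$, $\ 0\le\beta\le1$ and $v=2-\beta^2$;
2. $\beta=H(1/b)-\kappa$ with $0\le\kappa\le H(1/b)$, and $v=1+\frac{\ln2}2\kappa b^2$.

*Proof.* Take a set of at least $2^{\beta nd}$ balanced states. Let $p_\ell$ be the fraction in which $\ell$ is present, and let $\mathbb E$ average over literals. Then $\mathbb Ep_\ell=1/b$, and the mean has squared norm $b^2\,\mathbb Ep_\ell^2$. Subadditivity of entropy gives $\mathbb EH(p_\ell)\ge\beta$.

In the first case, the inequality $H(p)\le2\sqrt{p(1-p)}$ and Cauchy–Schwarz give

$$\beta^2\le4\,\mathbb Ep_\ell(1-p_\ell)=2-4\,\mathbb Ep_\ell^2 .$$

In the second case, $H''\le-4/\ln2$ gives

$$\mathbb EH(p_\ell)\le H(1/b)-\tfrac2{\ln2}\operatorname{Var}(p_\ell).$$

The squared norm is $1+b^2\operatorname{Var}(p_\ell)$, and the claim follows. ∎

### 6.1. The Size of Propagator Trees Is Optimal

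**Theorem 2.** Let $0<\varepsilon<1$ and $1<\gamma<(1-\varepsilon^2/2)^{-1/2}$. There is a $d_0$ such that the following holds for all $d\ge d_0$ and $n\ge1$. Some constraint of arity $n$ and domain size $d$ has at most $2^n$ allowed tuples, and every sound rule set for it with time at most $\gamma^n/(nd)^2$ has size greater than $2^{(1-\varepsilon)nd}$.

*Proof.* Take $b=2$. Choose $0<\beta<\varepsilon$ with $\gamma<(1-\beta^2/2)^{-1/2}$, and put $v=2-\beta^2$. Then

$$\theta^{1/n}=2^{H(\sigma)}\,8^{\sigma/2}\sqrt{1-\beta^2/2}.$$

Choose $\sigma$ small enough that this is at most $1/\gamma$. Now $\Lambda$ is a constant. The right side of (8) is $(1-\beta-o(1))nd$ as $d\to\infty$, uniformly in $n$. ∎

### 6.2. Smaller Propagators

**Theorem 3.** There is an absolute constant $R_0$ such that the following holds for all $R\ge R_0$, $d\ge R^{100}$ and $n\ge1$. For some constraint of arity $n$ and domain size $d$, every sound rule set with time at most $R^{n/5}/(nd)^2$ has size greater than $2^{nd/R}$.

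*Proof.* Take $b=\lceil\sqrt R\rceil$, $\sigma=1/20$ and $\beta=H(1/b)-2/R$. Since $b^2\le4R$, Lemma 6 permits $v=4$. For large $R$,

$$\theta^{1/n}\le5b^{-19/40}\le R^{-1/5},\qquad \Lambda=(12b)^{80}\le R^{50}\le\sqrt d .$$

By (8), $(\log S)/n\ge2d/R-O(\sqrt d)$. This exceeds $d/R$, because $d/R\ge d^{0.99}$. ∎

In the same range, Lemma 1 with $\lceil2R\rceil$ parts gives size below $2^{nd/R}$ and time $O(n^2d^2(3R)^n)$. The best worst-case time at size $2^{nd/R}$ is therefore $R^{\Theta(n)}$, up to factors polynomial in $nd$, for both monotone programs and rule sets.

Taking $R=d^{1/100}$ also gives a bound for fixed arity. Even at size $2^{nd^{0.99}}$, a rule set needs time $d^{n/500}/(nd)^2$ in the worst case.

### 6.3. Small Tables and Small Domains

A *monotone branching program* is a directed graph with a source and a sink, in which each edge is unlabelled or labelled with a Boolean variable. It accepts an input if some source–sink path has only true labels.

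**Corollary 1.** Fix $C\ge1$ and $0<\varepsilon<1$. For all large $d$ there is a constraint with $n=O(\log d)$ variables, $m=nd$ literals and $m^{O(1)}$ allowed tuples, for which every monotone GAC program with time at most $m^C$ has size at least $2^{(1-\varepsilon)m}$.

There is also a monotone CNF on $m$ variables, with $m^{O(1)}$ clauses of width $O(\log m)$, with the following property. Any monotone branching program computing it, in which each accepted input has an accepting path of length at most $m^C$, has at least $2^{(1-\varepsilon)m}$ edges.

*Proof.* Apply Theorem 2 with $\varepsilon/2$, an admissible $\gamma$, and $n=\lceil(C+4)\log d/\log\gamma\rceil$. Then $2^n=m^{O(1)}$, and $\gamma^n/m^2\ge4dm^C$ for large $d$. Lemma 2 gives the first claim.

For the second, take one Boolean variable for each literal, meaning that it is absent. Take one clause for each allowed tuple, consisting of its literals. The edges of a branching program become rules as in Lemma 2, with the sink as $\mathit{fail}$. ∎

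**Corollary 2.** Fix $d\ge2$ and $0<\varepsilon<1$. There is an $\alpha>0$ such that, for all large $n$, some constraint of arity $n$ and domain size $d$ has at most $2^{\varepsilon n}$ allowed tuples, and every monotone GAC program for it with time at most $2^{\alpha n}$ has size at least $2^{(1-\varepsilon)n(d-1)}$.

*Proof.* Take $\gamma$ and $d_0$ from Theorem 2 for $\varepsilon/2$. Fix an integer $g\ge\max(d_0,1/\varepsilon)$. Let $c$ be the constraint given by that theorem for arity $k=\lfloor n/g\rfloor$ and domain size $g(d-1)$.

Form $k$ groups of $g$ variables. Identify the values of the $j$th variable of $c$ with the literals of group $j$ whose value is not $d$. Translate each allowed tuple of $c$ by using its $k$ literals and giving every other variable the value $d$. Translate each state of $c$ by using its present literals and adding $d$ to every domain. This translation preserves failure and non-failure.

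Given a sound rule set for the new constraint, drop the rules that mention a literal with value $d$. Then erase the literals of ungrouped variables from the remaining bodies. The result is a sound rule set for $c$, with no greater size or time. Theorem 2 and Lemma 2 give the claim for any positive $\alpha<(\log\gamma)/g$. ∎

## 7. Related Work

### Generated Propagators and Decompositions

The question and the $O(2^{nd})$ upper bound come from Gent et al. [1]. Bessiere et al. [6] relate CNF decompositions to monotone circuits, and so find constraints with no small decomposition. Their bounds concern size alone. The constraints in Corollary 1 do have small decompositions, and large size is forced only by the demand for speed.

### Partial Match

Deciding whether a state fails is a form of the partial match problem [7]. It is conjectured that fast queries for problems of this kind need space exponential in the dimension [8]. For unrestricted data structures on $m$-bit queries, communication arguments give space bounds of the form $2^{\Omega(m/T)}$ for $T$ probes [9]. These become trivial when $T$ reaches $m$.

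Stronger trade-offs for related problems are known when the data structure must scan stored lists of points [10, 11]. Gajulapalli et al. [12] prove lower bounds for general polynomial-space data structures under a non-uniform form of the Strong Exponential Time Hypothesis. Our bounds are unconditional and allow arbitrary auxiliary atoms, but need the restrictions of Section 3.

### Branching Programs and Monotone Complexity

For decision problems on unrestricted Boolean branching programs, the trade-offs of Beame et al. [13] reach slightly superlinear time. Pitassi and Robere [14] prove size bounds of $2^{\Omega(m)}$ for monotone branching programs, but for functions with no small program at any length.

The closest results in form are the supercritical trade-offs between size and depth of monotone circuits, due to de Rezende et al. [15] and Göös et al. [16]. They construct functions whose small circuits must be very deep. Their circuits may reuse derived facts, which our time measure does not allow. However, depth bounds do not apply to tables, whose failure functions have depth two. Corollary 1 holds for such functions and reaches the optimal exponent in the size.

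### Methods

Replacing each gate by a simpler object goes back to Razborov [17]. Potechin [18] attaches real-valued functions to the nodes of a monotone network. Lemma 3 is in the spirit of conditioning to remove correlation [19], and its last step is Maurey's sampling argument [20]. Low-degree approximation of high-entropy distributions also appears in lower bounds for linear programs [21]. The treatment of a convex hull in Lemma 5 is standard in learning theory [22]. To our knowledge, using these tools to transfer the averaged identities (4) to a random table is new.

## 8. Conclusion

For monotone propagators of arbitrary constraints, the size of propagator trees is the price of their speed. Over large domains, allowing any polynomial running time leaves the worst-case size at $2^{(1-o(1))nd}$. At the smaller sizes covered by Theorem 3, splitting the domains is optimal up to a polynomial in the time. A generator that does substantially better must use structure in the constraint, as Gent et al. do with symmetry, or must leave the model.

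The bounds are asymptotic, the constants $d_0$ and $R_0$ are large, and the tables are not explicit. The exponents in the running time are determined only up to constant factors. For fixed $d$, a gap remains between the $2^{n(d-1)}$ of Corollary 2 and the $(2^d-1)^n$ states that a tree may distinguish. The main open question is whether the trade-off survives when a derived fact can be reused at no cost. That would extend it to unit propagation on every CNF decomposition.
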